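\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\pin}{\pi^{\otimes n}}
\newcommand{\MKSD}{\mathrm{MKSD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Finite-Particle Guarantees for Mirrored Stein Samplers\\ with Adaptive Kernels}
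\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove finite-particle, discrete-time convergence rates for the three samplers of Shi, Liu, and Mackey: Mirrored Stein Variational Gradient Descent, Stein Variational Mirror Descent (SVMD), and Stein Variational Natural Gradient.
The last two rebuild their kernel from the spectrum of the particles' Gram matrix at every step, and they were not known to converge to their target.
With random step sizes, a fine spectral truncation, and a kernel tapered at the boundary, $n$ particles in dimension $d$ reach mirrored kernel Stein discrepancy $O(n^{-1/2}\log^{d+2}n)$ in fewer than $n$ steps, even with stochastic gradients.
For barrier mirror maps on polytopes, we also obtain slower explicit rates for SVMD with a constant step size, no taper, and no truncation.
In both cases the best iterate converges weakly to the target almost surely.
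The main tool is a finite-particle descent inequality whose error is only polylogarithmic in the sensitivity of the kernel to the particles.
\end{abstract}

\section{Introduction}

Stein variational gradient descent \citep[SVGD,][]{liu2016} approximates an unnormalized density by moving a set of interacting particles.
\citet{shi2022} extended it to constrained domains and non-Euclidean geometries with three algorithms.
Mirrored SVGD (MSVGD) uses a fixed kernel.
Stein Variational Mirror Descent (SVMD) and Stein Variational Natural Gradient (SVNG) use an adaptive matrix-valued kernel, computed from the eigendecomposition of the current Gram matrix.

The convergence result of \citet[Thms.~6--8]{shi2022} is that MSVGD converges weakly to the target, without a finite-particle rate.
It requires an inverse multiquadric (IMQ) kernel in the dual coordinates and a distantly dissipative dual density with Lipschitz score.
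Three obstacles keep the argument from reaching SVMD and SVNG.
First, it drives the particles and their population limit with the same kernel, whereas the adaptive kernel depends on the particles through inverse square roots of very small eigenvalues.
Second, the adaptive kernel has finite rank, so the discrepancy that it reduces does not determine the target.
Third, the SVMD kernel contains the Hessian of the mirror function, which is unbounded at the boundary.

In this work we prove convergence, with rates, for all three algorithms.
Sec.~\ref{sec:descent} gives a descent inequality that holds along the trajectory of the $n$-particle system for general particle-dependent updates.
Its error per step is $\mathrm{polylog}(n)/n$ even if the derivatives of the update rule grow like an arbitrary power of $n$.
Sec.~\ref{sec:guarantees} derives a rate that matches independent sampling up to logarithms (Thm.~\ref{thm:mc}), rates for SVMD with deterministic steps and an untapered kernel (Thm.~\ref{thm:barrier}), and almost sure weak convergence (Thm.~\ref{thm:weak}).
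The results cover Dirichlet targets with arbitrary parameters and truncated Gaussians on the orthant.
They also allow stochastic gradients drawn independently for each particle, which addresses a question left open by \citet[Sec.~7]{shi2022}.
Sec.~\ref{sec:discussion} describes what remains open.

\paragraph{Related work}
Descent inequalities for infinite-particle SVGD are due to \citet{liu2017} and \citet{korba2020}, and \citet{sun2022} give an infinite-particle rate for MSVGD.
\citet{shi2023} proved the first finite-particle rate for SVGD, of order $1/\sqrt{\log\log n}$ in kernel Stein discrepancy.
\citet{banerjee2025} improved it to $n^{-1/2}$ for time averages by tracking the relative entropy of the joint law of the particles, and \citet{liu2026} reach that rate in $n^2$ iterations under weaker conditions.
These results concern a fixed kernel and can be applied to MSVGD in the dual space.
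In that case they allow more kernels than ours, have no logarithmic factors, and depend better on $d$.
Our analysis uses a pathwise version of the joint entropy of \citet{banerjee2025}.

The closest work on particle-dependent kernels is that of \citet{he2026}, who treat SVGD preconditioned by a resolvent of the Gram matrix.
Their error terms grow polynomially in the inverse regularization parameter, which must therefore decay slowly with $n$.
Our error terms are polylogarithmic in the corresponding parameter.
\citet{gorham2020} introduced SVGD with an independent minibatch for each particle and identified its large-particle limit after a fixed number of steps.
Stein discrepancies with weights that vanish at the boundary appear in \citet{xu2022}.
We know of no earlier proof that finite-particle SVMD or SVNG converges to its target.

\section{Background: Mirrored Stein Samplers}\label{sec:background}

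Let $p$ be a density that is positive on the interior of its convex support $\Theta\subseteq\R^d$.
We describe each sampler in the coordinates $x\in\R^d$ in which its update is additive.
For MSVGD and SVMD, $x=\nabla\psi(\theta)$, where the mirror map $\nabla\psi$ is a diffeomorphism from the interior of $\Theta$ onto $\R^d$ with inverse $\nabla\psi^*$.
For SVNG, $\Theta=\R^d$, $x=\theta$, and a metric tensor $G$ is given.
Let $\pi=e^{-V}$ be the target density in these coordinates, and let $\cS v=\nabla\cdot v-v^\top\nabla V$.
The mirrored Stein operator $\mathcal M_{p,\psi}$ then satisfies $(\mathcal M_{p,\psi}g)(\theta)=\cS(g\circ\nabla\psi^*)(x)$ \citep[see][Lem.~14]{shi2022}.

\paragraph{Kernels}
Let $k_0$ be a Gaussian or IMQ kernel on $\R^d$ with a fixed bandwidth and $k_0(z,z)=1$.
Write $\cH_0$ for its reproducing kernel Hilbert space and $\cH=\cH_0^d$. The input kernel is
\[
k(x,y)=\omega(x)\,k_0(\vartheta(x),\vartheta(y))\,\omega(y),
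\]
where $\vartheta$ maps $\R^d$ into a closed ball $\BB$ and $\omega:\R^d\to(0,1]$ is a \emph{taper}.
For bounded $\Theta$, the choice $\vartheta=\nabla\psi^*$, $\omega\equiv1$ is the kernel $k_0(\theta,\theta')$ in the primal coordinates, which \citet{shi2022} favor in their experiments.

Put $B=\omega I$ for MSVGD and SVMD, and $B=\omega G^{-1}$ for SVNG.
For $f\in\cH$ define the vector field $v_f$ and the Stein feature $\zeta(x)\in\cH$ by
\[
v_f(x)=B(x)f(\vartheta(x)),\qquad \ip{\zeta(x)}{f}=\cS v_f(x).
\]
Then $\MKSD(q)=\|\E_q\zeta\|$ is the mirrored kernel Stein discrepancy between $q$ and the target for the \emph{fixed} kernel $kI$ (with $G$ in place of $\nabla^2\psi$ for SVNG). All our rates are stated in this discrepancy.

\paragraph{Updates}
For a configuration $\bx=(x^1,\dots,x^n)$, let $\xi=\frac1n\sum_i\zeta(x^i)$ and
\[
\Sigma=\tfrac1n\textstyle\sum_i\phi(x^i)\otimes\phi(x^i),\qquad \phi(x)=\omega(x)k_0(\vartheta(x),\cdot)\in\cH_0 .
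\]
The eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_n$ of $\Sigma$ are those of the Gram matrix divided by $n$, and $\lambda_{n+1}=0$.
Let $e_j$ be orthonormal eigenvectors. For a truncation rank $J\le\operatorname{rank}\Sigma$, set
\[
P=\textstyle\sum_{j\le J}e_j\otimes e_j,\qquad Q=\sum_{j\le J}\lambda_j^{-1/2}e_j\otimes e_j .
\]
These operators act on $\cH$ componentwise.
The Mercer eigenfunctions of $k$ under the empirical measure are $\lambda_j^{-1/2}\ip{e_j}{\phi(\cdot)}$, so the truncated square root of $k$ is $k^{1/2}(x,y)=\ip{\phi(x)}{Q\phi(y)}$.
The adaptive kernel of \citet[Def.~1]{shi2022} is
\[
K(x,y)=\tfrac1n\textstyle\sum_i k^{1/2}(x,x^i)\,W(x^i)\,k^{1/2}(x^i,y),
\]
where the \emph{weight} is $W=\nabla^2\psi\circ\nabla\psi^*$ for SVMD and $W=G$ for SVNG. We also allow other positive definite weights.
For $u,u'\in\R^d$ we have $u^\top K(x,y)u'=\ip{\phi(x)u}{A\,\phi(y)u'}$, where
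\[
A=Q\Sigma_WQ,\qquad \ip{f}{\Sigma_Wg}=\tfrac1n\textstyle\sum_i\omega(x^i)^2f(\vartheta(x^i))^\top W(x^i)\,g(\vartheta(x^i)).
\]
Applying the Stein operator to the rows of $K(x,\cdot)$ and averaging over the particles gives $\omega(x)(A\xi)(\vartheta(x))$.
All three samplers therefore take the form
\begin{equation}\label{eq:alg}
x_{t+1}^i=x_t^i+\epsilon_t\,v_{A_t\xi_t}(x_t^i),
\end{equation}
where a subscript $t$ denotes evaluation at $\bx_t$, and $A=P=W=I$ for MSVGD.
We write $q_t^n$ for the empirical measure of $\bx_t$, so $\MKSD(q_t^n)=\|\xi_t\|$.
The initial particles are the first $n$ terms of an i.i.d.\ sequence with density $q_0$ and $\mathrm{KL}(q_0\|\pi)<\infty$.

The next assumption is in force throughout. Here $C_b^j$ denotes the $C^j$ maps that are bounded together with their derivatives up to order $j$.

\begin{assumption}[Smoothness]\label{as:smooth}
The map $\vartheta$ is a diffeomorphism onto an open subset of $\BB$. Moreover $V\in C^3$, $\vartheta,\omega,B\in C_b^3$, $B^\top\nabla V\in C_b^2$, and $\sup_{|x-y|\le1}\|B(x)\|^2\|\nabla^2V(y)\|<\infty$.
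\end{assumption}

The letter $C$ denotes constants that may change from line to line and never depend on $n$.
The map $z\mapsto k_0(z,\cdot)$ is smooth with bounded derivatives, so Assump.~\ref{as:smooth} gives
\begin{equation}\label{eq:basic}
\phi,\zeta\in C_b^2,\qquad \|v_f\|_{C_b^2}\le C\|f\|,\qquad \sup|v_f|+\sup|\cS v_f|\le C\|f\|_{C^1(\BB)}.
\end{equation}

\section{A Finite-Particle Descent Inequality}\label{sec:descent}

Fix $\rho\in(0,1]$ such that $\|f\|\le\rho$ implies $|v_f|\le1$ and $\|\nabla v_f\|_F\le\frac18$ everywhere.
Consider updates
\begin{equation}\label{eq:general}
x_{t+1}^i=x_t^i+s_tv_{f_t}(x_t^i),\qquad \|f_t\|\le\rho,\quad s_t\in[\tfrac12,1].
\end{equation}
The Kullback--Leibler (KL) divergence of $q_t^n$ is infinite, so we track instead
\begin{equation}\label{eq:H}
H_0=\frac1n\sum_i\log\frac{q_0}{\pi}(x_0^i),\qquad
H_{t+1}=H_t+\frac1n\sum_i\log\frac{\pi(x_t^i)}{\pi(x_{t+1}^i)\det(I+s_t\nabla v_{f_t}(x_t^i))}.
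\end{equation}
The Taylor expansion behind the infinite-particle descent lemma (Lem.~\ref{lem:step}) gives a constant $L\ge1$ with
\begin{equation}\label{eq:decrease}
H_{t+1}\le H_t-d_t,\qquad d_t=s_t\ip{\xi_t}{f_t}-L\|f_t\|^2 .
\end{equation}
Unlike a KL divergence, $H_t$ can be negative, and the difficulty is to bound it below when $f_t$ depends on the particles.
We do so for the following class of rules, which may be discontinuous.

\begin{definition}[Regular update rules]
A map $\Gamma:\R^{nd}\to\cH$ is \emph{$\Lambda$-regular} if $\|\Gamma\|\le\rho$ and $\R^{nd}$ has a partition into at most $\Lambda$ Borel pieces with the following property. On each piece, $\Gamma$ agrees with a $C^2$ map that is defined on the open $\Lambda^{-1}$-neighborhood of the piece and has first and second derivatives of norm at most $\Lambda$.
\end{definition}

\begin{theorem}[Finite-particle descent with adaptive updates]\label{thm:descent}
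Let $\Lambda\ge\max(3,n,T)$. In \eqref{eq:general}, let $f_t=\Gamma_t(\bx_t)$ for $\Lambda$-regular rules $\Gamma_t$, and let the $s_t$ be i.i.d.\ uniform on $[\frac12,1]$ and independent of $\bx_0$.
There is an event $\cG$ with $\P(\cG)\ge1-\Lambda^{-1}$ such that, for all $t\le T$ and Borel $h\ge0$,
\begin{equation}\label{eq:domination}
\E\big[1_{\cG}\,e^{-nH_t}h(\bx_t)\big]\le\exp\big(Ct\log^{2d+2}\Lambda\big)\int h\,d\pin .
\end{equation}
Consequently, with probability at least $1-2\Lambda^{-1}$, for all $t\le T$,
\[
\sum_{u<t}\big(s_u\ip{\xi_u}{f_u}-L\|f_u\|^2\big)\le H_0+\frac{Ct\log^{2d+2}\Lambda}{n}.
\]
The constant $C$ depends only on $d$, $k_0$, $\vartheta$, and $B$.
\end{theorem}

The proof is in App.~\ref{app:descent}.
Because $k_0$ is analytic, the dependence of $f_t$ on the particles perturbs the Jacobian of one step by a matrix that nearly has rank $O(\log^d\Lambda)$.
This perturbation can be large, and the step need not be injective.
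The random step size keeps the Jacobian away from singularity, and the low rank limits the number of nondegenerate preimages.

\begin{remark}
For $f_t=\epsilon A_t\xi_t$, the quantity $\ip{\xi_t}{f_t}/\epsilon$ is the squared discrepancy of $q_t^n$ for the adaptive kernel. Thm.~\ref{thm:descent} is thus a finite-particle counterpart of \citet[Thm.~7]{shi2022}.
\end{remark}

\section{Convergence Guarantees}\label{sec:guarantees}

Fix $m\ge1$, and put $\tau=n^{-m}$ and $\ell=\log(1/\tau)$.
We run \eqref{eq:alg} with $\epsilon_t=s_t\epsilon$ for at most $T_*$ steps, in one of two regimes.
\begin{itemize}
\item[(R)] \emph{Random steps.} The $s_t$ are i.i.d.\ uniform on $[\frac12,1]$, and $T_*=\lfloor n/\ell^{2d+2}\rfloor$. The rank $J$ is a Borel function of the configuration with $\lambda_{J+1}\le\tau$ and, if $J\ge1$, $\lambda_J-\lambda_{J+1}\ge\tau^2$.
\item[(D)] \emph{Deterministic steps.} Here $s_t=1$ and $T_*=\lfloor n^{1/(d+2)}\rfloor$. Any measurable truncation with $\lambda_{J+1}\le\tau$ is allowed, including no truncation.
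\end{itemize}
A rank as in (R) always exists. If $\lambda_1\le\tau$, take $J=0$. Otherwise, the at most $n$ gaps between the last eigenvalue above $\tau$ and $\lambda_{n+1}=0$ include one of size at least $\tau/n\ge\tau^2$.

Fix $\bar H>\mathrm{KL}(q_0\|\pi)$. We say that a statement holds \emph{with high probability} if, for all large $n$, it holds outside the union of $\{H_0>\bar H\}$ and an event of probability at most $3n^{-2}$.
By the strong law of large numbers, almost surely $H_0\le\bar H$ for all large $n$.

\subsection{A near Monte Carlo rate}

Our main result allows unbounded weights, provided that the taper compensates for them.

\begin{assumption}[Tapered weight]\label{as:taper}
We have $\omega^2W\in C_b^2$ and $\|W\|+\|W^{-1}\|\le b\log(e/\omega)$ for some $b\ge1$.
\end{assumption}

It also allows \emph{stochastic gradients}. By this we mean that $\xi_t$ in \eqref{eq:alg} is replaced by the vector $\hat\xi_t$ computed with $\hat g(x_t^i,z_t^i)$ in place of $\nabla V(x_t^i)$.
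The $z_t^i$ are i.i.d.\ and independent of $\bx_0$ and $(s_t)$, $\E\hat g(x,z)=\nabla V(x)$, and $\sup_z\|B^\top\hat g(\cdot,z)\|_{C_b^2}<\infty$.
For a finite sum $V=\sum_lV_l$ with $B^\top\nabla V_l\in C_b^2$, one sampled term per particle suffices.

\begin{theorem}[Near Monte Carlo rate for MSVGD, SVMD, and SVNG]\label{thm:mc}
Suppose Assump.~\ref{as:taper} holds. Fix a sufficiently large $m$ and a sufficiently small $c>0$.
Run any of the three samplers in regime (R) with $\epsilon=c/\ell$, using exact or stochastic gradients.
With high probability,
\[
\frac1T\sum_{t<T}\MKSD(q_t^n)^2\le\frac{C\log^2n}{T}\qquad\text{for all }1\le T\le T_* .
\]
In particular, $\min_{t<T_*}\MKSD(q_t^n)\le Cn^{-1/2}\log^{d+2}n$.
\end{theorem}

The proof is in Apps.~\ref{app:core} and~\ref{app:mc}.
Descent alone controls only the part $P_t\xi_t$ of the discrepancy that the adaptive kernel sees.
The remainder lies along a function that nearly vanishes at the particles.
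Inequality \eqref{eq:domination} shows that the particles stay spread out, and analyticity then forces that function to be small everywhere.

The following examples satisfy Assumps.~\ref{as:smooth} and~\ref{as:taper} for every $\lambda>0$ (App.~\ref{app:examples}).

\begin{example}[\textbf{Simplex, negative entropy}]\label{ex:simplex}
Let $p\propto e^{-U}\prod_{j=1}^{d+1}\theta_j^{\alpha_j-1}$ on the simplex, with all $\alpha_j>0$ and $U\in C^3(\R^d)$. Let $\psi=\sum_j\theta_j\log\theta_j$ and $\vartheta=\nabla\psi^*$.
For MSVGD take $\omega\equiv1$. For SVMD take $\omega=\exp(-\lambda\sum_j1/\theta_j)$.
One may also keep $\omega\equiv1$ in SVMD and use the damped weight $W=((\nabla^2\psi)^{-1}+\lambda I)^{-1}$.
\end{example}

\begin{example}[\textbf{Unbounded domains}]\label{ex:unbounded}
Let $p\propto e^{-U}$ on $\Theta$, where $U\in C^3(\R^d)$ has polynomially bounded derivatives up to order three.
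On the nonnegative orthant, take $\psi=\sum_j(\theta_j\log\theta_j-\theta_j)$, $\vartheta_j=\theta_j/(1+\theta_j)$, and $\omega=\exp(-\lambda\sum_j(\theta_j+1/\theta_j))$.
This covers truncated Gaussians, whose dual score is not Lipschitz.
For SVNG on $\R^d$ with $G\in C_b^3$ uniformly positive definite, take $\vartheta_j=\tanh\theta_j$ and $\omega=e^{-\lambda|\theta|^2}$.
This covers logistic regression with a Gaussian prior and a damped Fisher metric.
\end{example}

\subsection{Deterministic steps and untapered kernels}

If the weight grows at most quadratically in the dual variable, neither a taper nor randomization is needed for convergence. The next result is proved in App.~\ref{app:barrier}.

\begin{theorem}[Rates for weights of polynomial growth]\label{thm:barrier}
Suppose $b^{-1}I\preceq W(x)\preceq b(1+|x|)^{2\nu}I$ with $b\ge1$ and $\nu\in[0,1]$, and suppose $q_0$ has compact support.
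Fix a sufficiently large $m$ and a sufficiently small $c>0$, and use exact gradients in regime (D).
With high probability,
\[
\frac1T\sum_{t<T}\MKSD(q_t^n)^2\le
\begin{cases}
C\,T_*^{\nu-1}&\text{if }\nu<1,\ \epsilon=cT_*^{-\nu},\ T=T_*,\\[2pt]
C/\log^2n&\text{if }\nu=1,\ \epsilon=cT_*^{-1/2},\ T=\lfloor T_*^{1/2}\log^2n\rfloor .
\end{cases}
\]
If $W$ is $C^2$ with polynomially bounded derivatives, the same holds in regime (R), with its larger $T_*$.
\end{theorem}

\begin{example}[\textbf{Polytope, barrier mirror map}]\label{ex:polytope}
Let $\Theta=\{\theta:y_j(\theta)\ge0\text{ for all }j\}$ be a bounded polytope, with nonconstant affine $y_j$. Let $p\propto e^{-U}\prod_jy_j^{\alpha_j-1}$ be a density with $U\in C^3(\R^d)$.
Take $\psi=\sum_jy_j^{-\kappa}/(\kappa+\kappa^2)$ for $\kappa>0$, or $\psi=-\sum_j\log y_j$ for $\kappa=0$.
With $\vartheta=\nabla\psi^*$, $\omega\equiv1$, and the exact Hessian as weight, Thm.~\ref{thm:barrier} applies in both regimes with $\nu=\frac{2+\kappa}{2+2\kappa}$ (App.~\ref{app:examples}).
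In regime (D) without truncation, this is Alg.~1 of \citet{shi2022} with a constant step size and the primal IMQ or Gaussian kernel.
\end{example}

\subsection{Weak convergence}

The discrepancy of each iterate can be computed in $O(n^2)$ kernel evaluations, so one can output the best iterate.
This is a single set of $n$ equally weighted particles. The last two results are proved in App.~\ref{app:weak}.

\begin{theorem}[The best iterate converges weakly]\label{thm:weak}
In the setting of Thm.~\ref{thm:mc} with $T=T_*$, or of Thm.~\ref{thm:barrier}, let $\hat q^n$ minimize $\MKSD$ among $q_0^n,\dots,q_{T-1}^n$.
Viewed as a measure on $\Theta$, $\hat q^n$ converges weakly to $p$ almost surely.
\end{theorem}

On the simplex, the untapered primal discrepancy controls weak convergence for arbitrary sequences.

\begin{proposition}[The primal MKSD controls weak convergence]\label{prop:simplex}
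In Ex.~\ref{ex:simplex} with $\omega\equiv1$, any sequence of probability measures on $\Theta$ whose $\MKSD$ tends to zero converges weakly to $p$.
\end{proposition}

\begin{remark}
Under the entropic mirror map, a Dirichlet density has a bounded dual score and hence is not distantly dissipative. Thm.~8 of \citet{shi2022} therefore does not apply to it, contrary to the remark that follows that theorem.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have shown that mirrored Stein samplers converge with finitely many particles, and that their adaptive kernels can attain the Monte Carlo rate up to logarithmic factors.
Thm.~\ref{thm:descent} does not use the form of the SVMD kernel and may be useful for other preconditioned particle methods.

The results have three limitations.
First, for SVMD with the entropic mirror map we need either a taper or a damped weight, and a taper makes the discrepancy less sensitive near the boundary.
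The case with neither, used in the simplex experiments of \citet{shi2022}, remains open.
In that case $K(x,x)=\nabla^2\psi(\theta)$ when all particles sit at $\theta$, so the kernel bound assumed in their Thm.~7 also fails to hold uniformly over configurations.
Second, our bounds are asymptotic in $n$ for a fixed dimension and bandwidth. The constants, including the required $m$, are not explicit.
Third, we control the best iterate and the average over iterates. We make no claim about the last iterate and give no rate for weak convergence.

\appendix

\section{Details of the Examples}\label{app:examples}

Derivatives $\partial_l$ are taken with respect to $x_l$.

\paragraph{Ex.~\ref{ex:simplex}}
We have $\partial_l\theta_j=\theta_j(\delta_{jl}-\theta_l)$ for $j\le d+1$, and $V=U-\sum_j\alpha_j\log\theta_j+\text{const}$.
Hence $\vartheta\in C_b^3$ and $\nabla V\in C_b^2$.
The matrix $(\nabla^2\psi)^{-1}=\diag(\theta)-\theta\theta^\top$ lies in $C_b^2$, which settles the cases with $\omega\equiv1$.
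For the tapered case, $\nabla^2\psi=\diag(1/\theta_j)+\theta_{d+1}^{-1}\mathbf 1\mathbf 1^\top$ has norm at most $d\sum_j1/\theta_j=(d/\lambda)\log(1/\omega)$.
Every derivative of $\omega$ or of $\omega^2W$ is $\omega$ or $\omega^2$ times a polynomial in the $\theta_j^{\pm1}$, and so is bounded.

\paragraph{Ex.~\ref{ex:unbounded}}
On the orthant, $\theta_j=e^{x_j}$, $V=U-\sum_jx_j+\text{const}$, and $W=\diag(1/\theta_j)$.
The matrices $W^{\pm1}$ and the required derivatives of $V$, $W$, and $\log\omega$ are bounded, on the unit ball around $x$, by a polynomial in the $\theta_j^{\pm1}$. The product of such a polynomial with $\omega$ is bounded.
Also $\|W\|+\|W^{-1}\|\le\lambda^{-1}\log(1/\omega)$.
The SVNG case is the same with polynomials in $\theta$ and bounded $W^{\pm1}$.

\paragraph{Ex.~\ref{ex:polytope}}
Let $w_j=-\nabla_\theta y_j$ and $\hat w_j=y_j^{-1-\kappa/2}w_j$. Then $W=\sum_j\hat w_j\hat w_j^\top$, so $\hat w_j^\top W^{-1}\hat w_j\le1$.
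The matrix $W^{-1}$ is bounded because the $y_j$ are bounded and the $w_j$ span $\R^d$.
Let $\mathcal A$ be the algebra generated by the constants, the $y_j^{\kappa/2}$, and the functions $u^\top W^{-1}u'$, where $u,u'$ range over the coordinate vectors and the $\hat w_j$. Its elements are bounded. We have
\[
\partial_l\theta_i=(W^{-1})_{il},\qquad
\partial_l\log y_j=-y_j^{\kappa/2}(W^{-1}\hat w_j)_l,\qquad
\partial_l\hat w_j=-(1+\tfrac\kappa2)(\partial_l\log y_j)\hat w_j .
\]
Together with $\partial_lW^{-1}=-W^{-1}(\partial_lW)W^{-1}$, these identities show that $\mathcal A$ is closed under differentiation and contains $\partial_l\log\det W$.
Since $V=U-\sum_j(\alpha_j-1)\log y_j+\log\det W+\text{const}$, Assump.~\ref{as:smooth} follows.

For a fixed interior point $\theta^\circ$,
\[
(1+\kappa)\,x^\top(\theta-\theta^\circ)=\textstyle\sum_jy_j^{-1-\kappa}\big(y_j(\theta^\circ)-y_j\big)\ge C^{-1}\sum_jy_j^{-1-\kappa}-C .
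\]
Thus $y_j^{-1-\kappa}\le C(1+|x|)$ and $\|W\|\le C(1+|x|)^{(2+\kappa)/(1+\kappa)}$.
The derivatives of $W$ grow polynomially because those of $W^{-1}$ are bounded.

\section{Proofs}

\subsection{Proof of Thm.~\ref{thm:descent}: Finite-particle descent with adaptive updates}\label{app:descent}

Define $E_\bx:\cH\to\R^{nd}$ by $E_\bx f=(v_f(x^i))_i$, so that $\|E_\bx\|\le C\sqrt n$.
By \eqref{eq:basic} and Lem.~\ref{lem:analytic}(b), there is an orthogonal projection $\Pi$ of rank $r\le C\log^d\Lambda$ with
\begin{equation}\label{eq:tail}
\|E_\bx(I-\Pi)\|\le\frac1{8nd\Lambda}\qquad\text{for all }\bx .
\end{equation}
We first study the map $F_s(\bx)=\bx+sE_\bx\Gamma(\bx)$ for one $\Lambda$-regular rule $\Gamma$.
Derivatives at $\bx$ refer to the $C^2$ extension attached to the piece containing $\bx$.

\paragraph{Step 1: A random step is nondegenerate.}
Fix $\bx$. The Jacobian of $F_s$ is $I+sD+sN$, where $D$ is block diagonal with blocks $\nabla v_{\Gamma(\bx)}(x^i)$ and $N=E_\bx\Gamma'(\bx)$.
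We have $\|D\|\le\frac18$.
The singular values of $N$ satisfy $\sigma_j(N)\le C\sqrt n\Lambda$ for all $j$, and $\sigma_j(N)\le1/(8nd)$ for $j>r$ by \eqref{eq:tail}.
For complex $|s|\le4$ put $N_s=s(I+sD)^{-1}N$. Since $\|s(I+sD)^{-1}\|\le8$,
\begin{equation}\label{eq:product}
\prod_j\big(1+\sigma_j(N_s)\big)\le\prod_j\big(1+8\sigma_j(N)\big)\le e^M,\qquad M=C\log^{d+1}\Lambda .
\end{equation}
The function $\varphi_\bx(s)=\det(I+N_s)$ is holomorphic near $\{|s|\le4\}$ and equals $1$ at $0$.
It is bounded by $e^M$ on this disc because $\sigma_j(I+N_s)\le1+\sigma_j(N_s)$.
Lem.~\ref{lem:modulus} with $\delta=\Lambda^{-2}$ gives a number $M'\le C\log^{d+2}\Lambda$, independent of $\bx$ and $\Gamma$, such that
\begin{equation}\label{eq:goodprob}
\P\big(|\varphi_\bx(s)|<e^{-M'}\big)\le\Lambda^{-2}\qquad\text{for $s$ uniform on $[\tfrac12,1]$.}
\end{equation}
Call $(\bx,s)$ \emph{good} if $|\varphi_\bx(s)|\ge e^{-M'}$.
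At a good pair, \eqref{eq:product} shows that the smallest singular value of $I+N_s$ is at least $e^{-M-M'}$.
The factorization $F_s'(\bx)=(I+sD)(I+N_s)$ then gives
\begin{equation}\label{eq:good}
|\det F_s'(\bx)|\ge e^{-M'}\det(I+sD),\qquad \|F_s'(\bx)^{-1}\|\le2e^{M+M'} .
\end{equation}

\paragraph{Step 2: A point has few good preimages.}
Fix $s\in[\frac12,1]$. Let $\bx\ne\bx'$ be good points in the same piece with $F_s(\bx)=F_s(\bx')$.
Write $f=\Gamma(\bx)$, $f'=\Gamma(\bx')$, and $\Delta=|\bx-\bx'|$.

If $\Delta<\Lambda^{-1}$, the segment from $\bx$ to $\bx'$ lies in the domain of the extension, so $\|f-f'\|\le\Lambda\Delta$.
On this segment the extension has norm at most $2$, so $\|F_s''\|\le C\sqrt n\Lambda$ by \eqref{eq:basic}.
Taylor's formula and \eqref{eq:good} give $\Delta\le Ce^{M+M'}\sqrt n\Lambda\Delta^2$.
If instead $\Delta\ge\Lambda^{-1}$, then $\|f-f'\|\le2\le2\Lambda\Delta$. In both cases,
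\[
\|f-f'\|\le2\Lambda\Delta\qquad\text{and}\qquad\Delta\ge\exp(-C\log^{d+2}\Lambda).
\]
Now $\bx'-\bx=s(E_\bx f-E_{\bx'}f)+sE_{\bx'}(f-f')$. With \eqref{eq:tail}, this yields
\[
\Delta\le\tfrac18\Delta+\tfrac14\Delta+C\sqrt n\,\|\Pi(f-f')\| .
\]
Hence $\|\Pi f-\Pi f'\|\ge\exp(-C\log^{d+2}\Lambda)$.
An $\varepsilon$-separated subset of an $r$-dimensional unit ball has at most $(1+2/\varepsilon)^r$ points.
Summing over the pieces, each point of $\R^{nd}$ has at most $\exp(C\log^{2d+2}\Lambda)$ good preimages under $F_s$.

\paragraph{Step 3: Change of variables.}
Apply the area formula on each piece. By \eqref{eq:good} and Step 2, every Borel $h\ge0$ satisfies
\begin{equation}\label{eq:area}
\int1\{(\bx,s)\text{ good}\}\,h(F_s(\bx))\det(I+sD)\,d\bx\le\exp(C\log^{2d+2}\Lambda)\int h(\bx)\,d\bx .
\end{equation}
Let $\cG_t$ be the event that $(\bx_u,s_u)$ is good for $\Gamma_u$ for all $u<t$, and let $\cG=\cG_T$.
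Since $s_u$ is independent of $\bx_u$, \eqref{eq:goodprob} gives $\P(\cG^c)\le T\Lambda^{-2}\le\Lambda^{-1}$.

Condition on all the step sizes. We prove \eqref{eq:domination} by induction, with $\cG_t\supseteq\cG$ in place of $\cG$.
The case $t=0$ follows from the definition of $H_0$.
For the inductive step, let $F=F_{s_t}$ and $D$ correspond to $\Gamma_t$. By \eqref{eq:H},
\[
1_{\cG_{t+1}}e^{-nH_{t+1}}h(\bx_{t+1})=1_{\cG_t}e^{-nH_t}\tilde h(\bx_t),
\]
where
\[
\tilde h(\bx)=1\{(\bx,s_t)\text{ good}\}\,\frac{(h\pin)(F(\bx))}{\pin(\bx)}\det(I+s_tD).
\]
Apply the inductive hypothesis to $\tilde h$, and then \eqref{eq:area} to $h\pin$. This proves \eqref{eq:domination}.

Finally, take $h=1$. By Markov's inequality,
$\P(\cG\cap\{nH_t<-Ct\log^{2d+2}\Lambda-2\log\Lambda\})\le\Lambda^{-2}$.
A union bound over $1\le t\le T$ and \eqref{eq:decrease} give the second claim. \qed

\subsection{A common estimate for both regimes}\label{app:core}

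Write $a_t=\ip{\xi_t}{A_t\xi_t}$.

\begin{proposition}[Dissipation, truncation error, and tightness]\label{prop:core}
There are constants $c_0,C,\gamma>0$ and a weakly compact set $\cQ$ of probability measures on $\R^d$, none depending on $W$, $m$, $\beta$, or $\epsilon$, with the following property.
Suppose $A\preceq\beta I$ at every configuration, $\beta\ge1$, and $\epsilon\le c_0/\beta$.
In regime (R), suppose also that $\|\omega^2W\|_{C_b^2}\le1/\tau$.
Then, with exact or stochastic gradients and with high probability,
\[
\epsilon\sum_{t<T_*}a_t\le C,\qquad\text{and}\qquad \|(I-P_t)\xi_t\|^2\le C\tau^\gamma,\quad q_t^n\in\cQ\quad\text{for all }t\le T_* .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: Descent.}
The sampler is \eqref{eq:general} with $f_t=\epsilon A_t\hat\xi_t$, where $\hat\xi_t=\xi_t$ for exact gradients.
Since $\hat\xi_t$ is uniformly bounded, we can choose $c_0\le1/(16L)$ so that $\|f_t\|\le\rho$.
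Let $\eta_t=\hat\xi_t-\xi_t$ and $b_t=\ip{\eta_t}{A_t\eta_t}$. Because $0\preceq A_t\preceq\beta I$,
\[
\ip{\xi_t}{A_t\hat\xi_t}\ge\tfrac12(a_t-b_t),\qquad \|f_t\|^2\le2\epsilon^2\beta(a_t+b_t).
\]
Therefore $d_t\ge\epsilon a_t/8-\epsilon b_t\ge\epsilon a_t/8-\|\eta_t\|^2$.

Given the past, $\eta_t$ is an average of $n$ independent centered vectors with norms bounded by a constant $C_0$.
The Hilbert-space Hoeffding inequality \citep[Thm.~3.5]{pinelis1994} states that such an average has norm at least $u$ with probability at most $2\exp(-nu^2/(2C_0^2))$.
So, outside an event of probability $n^{-2}$,
\begin{equation}\label{eq:noise}
\textstyle\sum_{t<T_*}\|\eta_t\|^2\le CT_*\log(n)/n\le C .
\end{equation}

\textbf{Step 2: Regularity in regime (R).}
Condition on all the $z_t^i$. We claim that $\bx\mapsto\epsilon A\hat\xi$ is $\tau^{-16}$-regular for large $n$.
As functions of $\bx$, the quantities $\hat\xi$, $\Sigma$, and $\Sigma_W$ have $C_b^2$ norms at most $C$, $C$, and $C/\tau$.
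This proves the claim for MSVGD.

For SVMD and SVNG, partition the configurations by the value of $J$. The rule is zero on the piece $J=0$.
Let $\bx^\circ$ lie in a piece with $J\ge1$, and let $\mu\ge\tau^2/2$ be the midpoint of $\lambda_{J+1}(\bx^\circ)$ and $\lambda_J(\bx^\circ)$.
If $|\bx-\bx^\circ|<\tau^{-16}$, then $\|\Sigma(\bx)-\Sigma(\bx^\circ)\|\le\tau^2/4$.
The gap therefore persists, and the operator $Q$ of the same rank $J$ is
\[
Q(\bx)=\frac1{2\pi\mathrm i}\oint z^{-1/2}(z-\Sigma(\bx))^{-1}dz ,
\]
integrated around the rectangle $[\mu,2]\times[-1,1]$.
On this contour, $|z|^{-1/2}\le2/\tau$ and the resolvent has norm at most $4\tau^{-2}$.
Hence $Q$ and its first two derivatives are bounded by $C\tau^{-7}$, and the first two derivatives of $\epsilon Q\Sigma_WQ\hat\xi$ are bounded by $C\tau^{-15}$. This proves the claim.

\textbf{Step 3: Comparison with independent samples.}
In both regimes there are random pairs $(\tilde\bx_t,\tilde H_t)$ and an event $\cG$ with $\P(\cG^c)\le n^{-2}$ such that, for $t\le T_*$ and Borel $h\ge0$,
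\begin{equation}\label{eq:shadow}
\begin{gathered}
\max_i|\tilde x_t^i-x_t^i|\le C\tau,\qquad \tilde H_t\le H_0-\sum_{u<t}d_u+C,\\
\E\big[1_\cG e^{-n\tilde H_t}h(\tilde\bx_t)\big]\le e^{C_1n}\int h\,d\pin .
\end{gathered}
\end{equation}
In regime (R), take $(\tilde\bx_t,\tilde H_t)=(\bx_t,H_t)$, apply Thm.~\ref{thm:descent} conditionally with $\Lambda=\tau^{-16}$, and use $T_*\ell^{2d+2}\le n$.
In regime (D), apply Lem.~\ref{lem:arbitrary} and use $T_*^{d+2}\le n$ and, for large $n$, $\ell\le T_*$.
In both cases $C_1$ is independent of $m$.

Let $\mathcal E$ be the intersection of $\cG$, $\{H_0\le\bar H\}$, and the event \eqref{eq:noise}.
After enlarging $C_1$, we have $\tilde H_t\le C_1-\frac\epsilon8\sum_{u<t}a_u$ on $\mathcal E$.
Taking $h=1$ in \eqref{eq:shadow} gives $\P(\cG\cap\{\tilde H_{T_*}<-C_1-1\})\le e^{-n}$.
Outside this event, $\epsilon\sum_{t<T_*}a_t\le8(2C_1+1)$ on $\mathcal E$.

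Taking $h=1_Z$ gives
$\P(\mathcal E\cap\{\tilde\bx_t\in Z\})\le e^{2C_1n}\pin(Z)$ for every Borel set $Z$.
By \eqref{eq:shadow} there is a constant $C_2$ with $\|\Sigma(\tilde\bx_t)-\Sigma_t\|\le C_2\tau$.
Let $Z$ be the set of Lem.~\ref{lem:typical} with $M=2C_1+2$ and $\sigma^2=(1+C_2)\tau$.
For large $n$, the probability that $\mathcal E$ occurs and some $\tilde\bx_t$ with $t\le T_*$ lies in $Z$ is at most $(T_*+1)e^{-n}$.
The excluded events other than $\{H_0>\bar H\}$ have total probability at most $3n^{-2}$.

\textbf{Step 4: Conclusion.}
Suppose $\tilde\bx_t\notin Z$ and $(I-P_t)\xi_t\ne0$. Let $f$ be the unit vector in the direction of $(I-P_t)\xi_t$.
Then $\ip f{\Sigma_tf}\le\lambda_{J+1}\le\tau$, so $\ip f{\Sigma(\tilde\bx_t)f}\le\sigma^2$.
By \eqref{eq:basic} and Lem.~\ref{lem:typical}(a),
\[
\|(I-P_t)\xi_t\|=\ip{\xi_t}{f}\le C\|f\|_{C^1(\BB)}\le C\tau^{\gamma/2}.
\]
By Lem.~\ref{lem:typical}(b) and \eqref{eq:shadow}, for large $n$ the measure $q_t^n$ belongs to
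$\cQ=\{q:q(|x|>R_j+1)\le1/j\text{ for all }j\ge1\}$.
This set is tight and weakly closed.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:mc}: Near Monte Carlo rate}\label{app:mc}

We show that, for large $n$ and every configuration,
\begin{equation}\label{eq:spectral}
(4b\ell)^{-1}P\preceq A\preceq4b\ell\,P .
\end{equation}
This is clear for MSVGD. Otherwise, fix $f\in\cH$ and put $\omega_i=\omega(x^i)$ and $g_i=(Qf)(\vartheta(x^i))$. Since $Q\Sigma Q=P$,
\begin{equation}\label{eq:quadratic}
\ip f{Af}=\tfrac1n\textstyle\sum_i\omega_i^2\,g_i^\top W(x^i)g_i,\qquad \|Pf\|^2=\tfrac1n\sum_i\omega_i^2|g_i|^2 .
\end{equation}
All retained eigenvalues are at least $\tau^2$, so $|g_i|^2\le\|Qf\|^2\le\tau^{-2}\|Pf\|^2$.

Consider the indices with $\omega_i<\tau^2$. They contribute at most $\tau^2\|Pf\|^2$ to the second sum.
By Assump.~\ref{as:taper} and $\omega\log(e/\omega)\le1$, they contribute at most $b\|Pf\|^2$ to the first.
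For the remaining indices, $\|W(x^i)^{\pm1}\|\le b(1+2\ell)\le3b\ell$. Hence
\[
\frac{1-\tau^2}{3b\ell}\|Pf\|^2\le\ip f{Af}\le(3b\ell+b)\|Pf\|^2,
\]
which gives \eqref{eq:spectral}.

Apply Prop.~\ref{prop:core} with $\beta=4b\ell$, $c\le c_0/(4b)$, and $m\ge1/\gamma$.
This choice of $m$ is possible because $\gamma$ does not depend on $m$. We obtain
\[
\|\xi_t\|^2=\|P_t\xi_t\|^2+\|(I-P_t)\xi_t\|^2\le4b\ell\,a_t+C/n .
\]
Summing gives $\sum_{t<T_*}\|\xi_t\|^2\le C\ell/\epsilon+C\le C\log^2n$, which implies both claims. \qed

\subsection{Proof of Thm.~\ref{thm:barrier}: Weights of polynomial growth}\label{app:barrier}

We cut off the weight and show that the particles never reach the cutoff.
Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ for $|x|\le1$, and equal to $0$ for $|x|\ge2$.
For a radius $1\le R\le n$ chosen below, run the sampler with the weight
\[
W_R(x)=\chi(x/R)W(x)+(1-\chi(x/R))I .
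\]
Let $r_t=1+\max_i|x_t^i|$ along this run. By \eqref{eq:quadratic},
\[
b^{-1}P_t\preceq A_t\preceq b\min(r_t,3R)^{2\nu}P_t .
\]
Take $m\ge1/\gamma$. In regime (R), $\|\omega^2W_R\|_{C_b^2}$ is at most a fixed power of $n$, and hence at most $1/\tau$ if $m$ is large.
So Prop.~\ref{prop:core} applies with $\beta=b(3R)^{2\nu}$ whenever $\epsilon\beta\le c_0$, and its constants do not depend on $R$.
We work on the event that it provides. From $\|A_t\xi_t\|^2\le\|A_t\|a_t$ we get
\begin{equation}\label{eq:radius}
r_{t+1}\le r_t+C\epsilon\|A_t\|^{1/2}a_t^{1/2}.
\end{equation}

If $\nu<1$, the Cauchy--Schwarz inequality gives, for $t\le T_*$,
\[
r_t\le r_0+C(\epsilon\beta T_*)^{1/2}\big(\epsilon\textstyle\sum_{u<T_*}a_u\big)^{1/2}\le r_0+C_3T_*^{1/2},
\]
with $C_3$ independent of $R$. Take $R=2C_3T_*^{1/2}$.
Then $\epsilon=cT_*^{-\nu}$ satisfies $\epsilon\beta\le c_0$ for small $c$. Since $r_0$ is bounded, $r_t\le R$ for large $n$.

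If $\nu=1$, take $R=T_*^{1/4}$, so that $\epsilon\beta=9bc\le c_0$ for small $c$. For large $n$ we have $T\le T_*$.
Inequality \eqref{eq:radius} gives $r_{t+1}\le r_t(1+C\epsilon a_t^{1/2})$. Hence, for $t\le T$,
\[
\log r_t\le\log r_0+C(\epsilon T)^{1/2}\le\log r_0+C\sqrt c\,\log n,
\]
with $C$ independent of $c$. This is at most $\log R$ for small $c$ and large $n$.

In both cases the run agrees with the original sampler up to time $T$.
Averaging $\|\xi_t\|^2\le ba_t+C/n$ over $t<T$ gives the bound $C/(\epsilon T)+C/n$, which is of the stated order. \qed

\subsection{Proofs of Thm.~\ref{thm:weak} and Prop.~\ref{prop:simplex}: Weak convergence}\label{app:weak}

\begin{proof}[Proof of Thm.~\ref{thm:weak}]
By the strong law and the Borel--Cantelli lemma, almost surely the events used in Apps.~\ref{app:mc} and~\ref{app:barrier} hold for all large $n$.
Then $\MKSD(\hat q^n)\to0$ and eventually $\hat q^n\in\cQ$.
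Since $\zeta$ is bounded and continuous, every weak limit point $q$ satisfies $\E_q\cS v_f=0$ for all $f\in\cH$.
By \eqref{eq:basic} and Lem.~\ref{lem:analytic}(c), this extends to all $f\in C^1(\BB;\R^d)$.

Let $w$ be a smooth, compactly supported vector field.
The function $f=(e^VB^{-1}w)\circ\vartheta^{-1}$, extended by zero, is $C^1$, and $\cS v_f=e^V\nabla\cdot w$.
Thus the locally finite measure $e^Vq$ has zero distributional gradient. It is a multiple of Lebesgue measure, so $q=\pi$.
Compactness of $\cQ$ gives $\hat q^n\Rightarrow\pi$, and the map from $x$ to $\theta$ is continuous.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:simplex}]
With $\bar\alpha=\sum_{j\le d+1}\alpha_j$ and $S=\diag(\theta)-\theta\theta^\top$,
\[
\mathcal M_{p,\psi}g=\textstyle\sum_{i\le d}(\alpha_i-\bar\alpha\theta_i)g_i-\nabla U^\top Sg+\tr(S\nabla g).
\]
The coefficients are continuous on the compact simplex.
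By Lem.~\ref{lem:analytic}(c), any weak limit point $q$ of the sequence satisfies $\E_q\mathcal M_{p,\psi}g=0$ for all $g\in C^1$.
Take $g=e^U\nabla\theta^{\mathbf j}$ for a multi-index $\mathbf j\ne0$.
The moments $\mu_{\mathbf j}=\E_q[e^U\theta^{\mathbf j}]$ then obey
\[
|\mathbf j|(|\mathbf j|-1+\bar\alpha)\,\mu_{\mathbf j}=\textstyle\sum_ij_i(j_i-1+\alpha_i)\,\mu_{\mathbf j-\mathbf e_i},
\]
where $\mathbf e_i$ is the $i$th unit multi-index.
This recursion determines all moments from $\mu_0$, and the moments of $\mathrm{Dir}(\alpha)$ satisfy it.
So $e^Uq$ is proportional to $\mathrm{Dir}(\alpha)$, and $q=p$.
\end{proof}

\section{Lemmas}

The first lemma collects standard facts about analytic kernels \citep[cf.][]{zhou2002,simon2018}.

\begin{lemma}\label{lem:analytic}
\begin{itemize}
\item[(a)] For $f\in\cH$ and every multi-index $\mathbf j$, $\sup|\partial^{\mathbf j}f|\le C^{|\mathbf j|+1}|\mathbf j|!\,\|f\|$.
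\item[(b)] For $\varepsilon\in(0,\frac12)$ there is an orthogonal projection $\Pi$ on $\cH$ of rank at most $C\log^d(1/\varepsilon)$ with $\|f-\Pi f\|_{C^1(\BB)}\le\varepsilon\|f\|$.
Each centered ball of $\cH$ of radius at most $1$ has a subset $\cN$ with $\log|\cN|\le C\log^{d+1}(1/\varepsilon)$ such that every $f$ in the ball has an $\tilde f\in\cN$ with $\|f-\tilde f\|_{C^1(\BB)}\le\varepsilon$ and $\|\tilde f\|\le\|f\|+\varepsilon$.
\item[(c)] The space $\cH$ is dense in $C^1(\BB;\R^d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $k_0(z,z')=\Phi(z-z')$. Since $\Phi$ is analytic at $0$,
\[
\|\partial_z^{\mathbf j}k_0(z,\cdot)\|^2=|\partial^{2\mathbf j}\Phi(0)|\le(C^{|\mathbf j|+1}|\mathbf j|!)^2 .
\]
This gives (a).

For (b), cover $\BB$ by finitely many balls of a small fixed radius.
Let $\Pi$ project each component onto the span of the $\partial_z^{\mathbf j}k_0(z,\cdot)$, where $z$ ranges over the centers and $|\mathbf j|\le N$. Its rank is at most $CN^d$.
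The function $f-\Pi f$ has norm at most $\|f\|$, and its derivatives up to order $N$ vanish at each center.
If the radius is small enough, (a) and Taylor's formula give $\|f-\Pi f\|_{C^1(\BB)}\le C2^{-N}\|f\|$. Take $N$ of order $\log(1/\varepsilon)$.
For $\cN$, use the projection for $\varepsilon/2$ and take an $(\varepsilon/C)$-net of the corresponding ball in its range.

For (c), a continuous functional on $C^1(\BB)$ that annihilates $\cH_0$ defines a compactly supported distribution $u$ with $u*\Phi=0$.
Then $\int|\hat u|^2d\mu=0$, where $\mu$ is the spectral measure of $\Phi$.
This measure has full support, since $\Phi$ is a Gaussian or a scale mixture of Gaussians.
So $u=0$. The functional vanishes because smooth functions are dense in $C^1(\BB)$.
\end{proof}

\begin{lemma}[cf.\ \citealp{liu2017}]\label{lem:step}
There is $L\ge1$ such that, for $\|f\|\le\rho$ and all $x$,
\[
V(x+v_f(x))-V(x)-\log\det(I+\nabla v_f(x))\le-\cS v_f(x)+L\|f\|^2 .
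\]
\end{lemma}

\begin{proof}
We have $|v_f(x)|\le\min(1,\|B(x)\|\|f\|)$. Assump.~\ref{as:smooth} and Taylor's formula give $V(x+v_f)-V(x)\le v_f^\top\nabla V+C\|f\|^2$.
For $\|D\|_F\le\frac12$, the power series of the logarithm gives $\log\det(I+D)\ge\tr D-\|D\|_F^2$.
Apply this to $D=\nabla v_f(x)$ and use \eqref{eq:basic}.
\end{proof}

The next lemma is a form of the classical minimum modulus estimate \citep[see][]{levin1996}.

\begin{lemma}\label{lem:modulus}
Let $\varphi$ be holomorphic near $\{|s|\le4\}$, with $\varphi(0)=1$ and $|\varphi|\le e^M$ on this disc, where $M\ge1$.
If $s$ is uniform on $[\frac12,1]$ and $\delta\in(0,1)$, then $\log|\varphi(s)|\ge-2M-2M\log(24M/\delta)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By Jensen's formula, $\varphi$ has at most $M/\log2\le2M$ zeros $z_j$ in $\{|s|<2\}$. Write
\[
\varphi(s)=\varphi_0(s)\prod_j\frac{2(s-z_j)}{4-\bar z_js}.
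\]
On $\{|s|<2\}$, the function $\varphi_0$ has no zeros and $|\varphi_0|\le e^M$. Also $|\varphi_0(0)|\ge1$.
Harnack's inequality for $M-\log|\varphi_0|$ gives $\log|\varphi_0(s)|\ge-2M$ for $|s|\le1$.
With probability at least $1-\delta$, we have $|s-z_j|\ge\delta/(8M)$ for all $j$. Each factor in the product then has modulus at least $\delta/(24M)$.
\end{proof}

\begin{lemma}\label{lem:arbitrary}
Consider \eqref{eq:general} with $s_t=1$ and arbitrary random $f_t$. For $\tau\in(0,\frac12)$ and $T\ge1$, there are random pairs $(\tilde\bx_t,\tilde H_t)$ such that, for $t\le T$ and Borel $h\ge0$,
\begin{gather*}
\max_i|\tilde x_t^i-x_t^i|\le C\tau,\qquad \tilde H_t\le H_0-\sum_{u<t}d_u+C\tau,\\
\E\big[e^{-n\tilde H_t}h(\tilde\bx_t)\big]\le\exp\big(CT(T+\log(1/\tau))^{d+1}\big)\int h\,d\pin .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\cN$ be the set of Lem.~\ref{lem:analytic}(b) for the ball of radius $\rho$ and $\varepsilon=\tau2^{-T}$.
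Let $\tilde f_t$ be the first element of $\cN$ that approximates $f_t$ as in that lemma.
Define $(\tilde\bx_t,\tilde H_t)$ by \eqref{eq:general} and \eqref{eq:H}, starting from $\bx_0$ and using the $\tilde f_t$.
Then
\[
|\tilde x_{t+1}^i-x_{t+1}^i|\le\tfrac98|\tilde x_t^i-x_t^i|+C\varepsilon,
\]
so $|\tilde x_t^i-x_t^i|\le C\varepsilon(9/8)^t$.
By \eqref{eq:basic}, the decrements of the new run satisfy $\tilde d_t\ge d_t-C\varepsilon(9/8)^t$.
Together with \eqref{eq:decrease}, this proves the first two claims.

For a fixed sequence in $\cN^T$, each update is a diffeomorphism that does not depend on the particles.
A change of variables shows that the expectation for that sequence is at most $\int h\,d\pin$.
Summing over all $|\cN|^T$ sequences proves the last claim.
\end{proof}

The final lemma uses the following propagation of smallness estimate (\citealp{vessella1999}; \citealp[Thm.~4]{apraiz2014}).
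Let $h$ be real analytic on a ball $B_{2R}\subset\R^d$ with $|\partial^{\mathbf j}h|\le M_0|\mathbf j|!(\varrho R)^{-|\mathbf j|}$ for all $\mathbf j$, where $0<\varrho\le1$. Let $E\subseteq B_R$ have positive Lebesgue measure $|E|$. Then
\begin{equation}\label{eq:smallness}
\sup_{B_R}|h|\le C\Big(\frac1{|E|}\int_E|h|\Big)^{\gamma_0}M_0^{1-\gamma_0},
\end{equation}
where $C$ and $\gamma_0>0$ depend only on $d$, $\varrho$, and $|E|/|B_R|$.

\begin{lemma}\label{lem:typical}
For each $M>0$ there are $C,\gamma>0$ and radii $(R_j)_{j\ge1}$ with the following property.
For all $n$ and $\sigma\in(0,\frac12)$ there is a Borel set $Z\subseteq\R^{nd}$ with
$\pin(Z)\le\exp(-Mn+C\log^{d+1}(1/\sigma))$
such that, for every $\bx\notin Z$:
\begin{itemize}
\item[(a)] if $\|f\|\le1$ and $\ip f{\Sigma(\bx)f}\le\sigma^2$, then $\|f\|_{C^1(\BB)}\le C\sigma^\gamma$;
\item[(b)] for each $j\ge1$, at most $n/j$ particles satisfy $|x^i|>R_j$.
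\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu=e^{-2M}/8$, and choose $\omega_0>0$ with $\pi(\omega<\omega_0)\le\mu$.
The image of $\pi$ under $\vartheta$ is absolutely continuous, so there is $v_0\in(0,|\BB|)$ such that $|E|\le v_0$ implies $\pi(\vartheta^{-1}E)\le\mu$.
Let $\cN$ be the set of Lem.~\ref{lem:analytic}(b) for the unit ball and $\varepsilon=\sigma$. For $\tilde f\in\cN$ put
\[
E_{\tilde f}=\{z\in\BB:|\tilde f(z)|\le(1+\sqrt2/\omega_0)\sigma\},\qquad
O_{\tilde f}=\{\omega<\omega_0\}\cup\vartheta^{-1}E_{\tilde f}.
\]
Let $Z_1$ be the set of configurations with at least half of their particles in $O_{\tilde f}$ for some $\tilde f\in\cN$ with $|E_{\tilde f}|\le v_0$. Then
\[
\pin(Z_1)\le|\cN|\,2^n(2\mu)^{n/2}=|\cN|e^{-Mn}.
\]

Let $\bx\notin Z_1$, let $f$ be as in (a), and let $\tilde f\in\cN$ approximate it.
By Markov's inequality, at least half of the particles satisfy $\omega(x^i)|f(\vartheta(x^i))|\le\sqrt2\sigma$, and these particles lie in $O_{\tilde f}$.
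Hence $|E_{\tilde f}|>v_0$, and $|f|\le C\sigma$ on a subset of $\BB$ of measure exactly $v_0$.
By Lem.~\ref{lem:analytic}(a), we may apply \eqref{eq:smallness} to each component of $f$ on the unit enlargement $\BB'$ of $\BB$.
This gives $\sup_{\BB'}|f|\le C\sigma^{2\gamma}$ with $\gamma=\gamma_0/2$.
The second derivatives of $f$ are bounded, so a difference quotient with increment $\sigma^\gamma$ gives $\sup_\BB\|\nabla f\|\le C\sigma^\gamma$. This proves (a).

For (b), choose $R_j$ with $2\pi(|x|>R_j)^{1/j}\le e^{-M}2^{-j}$.
The set $Z_2$ on which (b) fails satisfies
\[
\pin(Z_2)\le\textstyle\sum_j2^n\pi(|x|>R_j)^{n/j}\le e^{-Mn}.
\]
Take $Z=Z_1\cup Z_2$.
\end{proof}

\end{document}
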